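# Maximum Entropy Has the Best Polynomial-Time Constant for Learning Disjunctions, If Planted Dense Subhypergraphs Are Hard to Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line maximum entropy, like Winnow, learns a disjunction of $k$ out of $n$ variables with at most $ek\ln(n/k)$ mistakes. With unlimited computation, the constant $e$ can be lowered to $1/\ln 2$. Assuming that planted dense subhypergraphs are hard to detect, we prove that no deterministic polynomial-time algorithm lowers it at all when $k$ is a fixed power of $n$. In the same setting, maximum entropy achieves the asymptotically optimal trade-off between false positives and false negatives, and randomized polynomial-time algorithms need twice as many mistakes as unrestricted randomized ones. With no hardness assumption, we show that deterministic algorithms using linear threshold hypotheses cannot bring the constant below $1.76$ as $k$ and $n/k$ grow.

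## 1 Introduction

This paper asks how far the mistake bound of on-line maximum entropy for disjunctions can be improved. On trial $t$, an algorithm sees $\mathbf x_t\in\{0,1\}^n$, guesses its label, and is then told the true label $y_t$. A sequence of trials is *$k$-realizable* if there are $k$ variables whose disjunction gives every label.

The algorithm OME, proposed by Jaakkola, Meila and Jebara [12] and analyzed by Long and Wu [15], votes with the weights of greatest entropy that separate the earlier examples by prescribed margins. It makes at most $ek\ln(n/k)$ mistakes on a $k$-realizable sequence. The constant $e$ also appears in Littlestone's 1989 bound for Winnow [14]. The Halving Algorithm, which votes over all $\binom nk$ disjunctions, makes only $(1+o(1))k\log_2(n/k)$ mistakes as $n/k\to\infty$, and no deterministic algorithm does better [13].

We show that this gap is forced by the requirement of efficiency, provided that a dense random subhypergraph planted in a random hypergraph is hard to detect (Assumption A below). For $k=\lfloor n^\theta\rfloor$, with any fixed rational $\theta\in(0,1)$, the best coefficients of $k\ln(n/k)$ are as follows.

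| | Unlimited time | Polynomial time, under Assumption A |
|---|---|---|
| Deterministic | $1/\ln 2\approx1.44$ [13] | $e\approx2.72$ (Corollary 6) |
| Randomized | $1/(2\ln2)\approx0.72$ [6, 13] | $1/\ln2\approx1.44$ (Theorem 7) |

The lower bounds in the right column allow hypotheses of any form. They also extend to unequal costs for the two kinds of mistakes: for deterministic algorithms, the inequality behind the analysis of OME is tight at every threshold (Theorem 5). Some condition on $k$ is needed, since Halving runs in polynomial time when $k$ is constant.

To our knowledge, the best earlier lower bounds for efficient algorithms were those in the left column. Auer and Warmuth [2] studied tuned deterministic and randomized versions of Winnow, and Helmbold, Littlestone and Long [11] studied trade-offs between the two kinds of mistakes. Blum [5], Servedio [17] and Blanc et al. [4] showed that efficiency can cost mistakes or examples, using classes constructed for the purpose. Using a learner's performance as a test for hidden structure is an established method [9]; Assos, Brahmbhatt and Hazan [1] recently applied it to planted hypercliques and on-line convex optimization. The closest work on disjunctions is that of Coja-Oghlan et al. [8] on group testing. They give evidence, through low-degree polynomials, of a constant-factor computational gap when the examples are random and nonadaptive.

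Here is the idea of the proof. Our examples consist almost entirely of noise. Each edge of a hypergraph controls one secret variable, which is never on in a negative example and is on more often than noise in a positive one. Evidence about where the secret variables lie accumulates at the rate at which OME loses entropy. If the hypergraph is random, then until enough evidence has accumulated, no algorithm can tell the labels apart. If it has a planted dense part, a few of the secret variables take turns explaining the positive examples, and a short disjunction fits the data. An algorithm that beats OME must therefore behave differently in the two cases.

Thus, under our assumption, an efficient algorithm gains nothing to first order by keeping more than one weight per variable.

## 2 Preliminaries

Algorithms are given $n$ and $k$. An algorithm runs in *polynomial time* if its time on trial $t$ is polynomial in $n$ and $t$. By adding a clock, we may assume that it also predicts within this time on sequences that are not realizable.

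### 2.1 The maximum entropy bound

Let $d(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$, and let $\varphi(z)=\ln(1/z)-1+z$, which is positive and decreasing on $(0,1)$. For $\lambda\in(0,1)$, the *$\lambda$-cost* of an algorithm on a sequence is
$$\lambda\cdot(\text{number of false positives})+\varphi(\lambda)\cdot(\text{number of false negatives}).$$
Since $\varphi(1/e)=1/e$, the $(1/e)$-cost is the number of mistakes divided by $e$.

For disjunctions, OME chooses the probability vector $\mathbf p_t$ of greatest entropy $H$ such that $\mathbf p_t\cdot\mathbf x\ge1/k$ on past positive examples and $\mathbf p_t\cdot\mathbf x=0$ on past negative ones. Put $z_t=k\,\mathbf p_t\cdot\mathbf x_t$. The following consequences of the analysis in [15] are the bounds that we will match.

**Lemma 1** *On a $k$-realizable sequence, predicting 1 exactly when $z_t\ge\lambda$ has $\lambda$-cost at most $k\ln(n/k)$. Predicting 1 with probability $\min\{1,z_t/\ln2\}$ gives at most $k\log_2(n/k)$ expected mistakes.*

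**Proof**: Inequality (3) of [15] states that $H(\mathbf p_t)-H(\mathbf p_{t+1})\ge d(\mathbf p_{t+1}\cdot\mathbf x_t\,\|\,\mathbf p_t\cdot\mathbf x_t)$. If $y_t=0$, the right side is at least $z_t/k$. If $y_t=1$ and $z_t<1$, it is at least $d(1/k\,\|\,z_t/k)\ge\varphi(z_t)/k$. The entropy starts at $\ln n$ and stays at least $\ln k$, because the uniform distribution on the target variables is always feasible. This gives the first claim. For the second, use also $\varphi(z)\ge\ln2-z$. ∎

### 2.2 Planted dense subhypergraphs

For an integer $r\ge5$, consider two distributions over $r$-uniform hypergraphs on $m$ vertices.

- In the *null* distribution, each $r$-set is an edge independently with probability $q_0=m^{-(r-2)}$.
- In the *planted* distribution, each vertex is first declared *special* independently with probability $m^{-3/4}$. Each $r$-set is then an edge independently, with probability $q_1=m^{-(2r-3)/8}$ if all its vertices are special, and $q_0$ otherwise.

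**Assumption A** *For infinitely many $r$, no randomized polynomial-time test distinguishes these two distributions with error probability tending to 0 as $m\to\infty$.*

This is a special case of the hypergraph Dense versus Random conjecture [3, 7], in its version with a random planted part. (The statement in [7] lets an adversary choose the planted part, and so is formally weaker.) The ambient and planted log-densities are $1$ and $1/2$, well inside the conjectured hard region.

Dhawan, Mao and Wein [10, Theorem 2.2] study exactly this model, with $q_1=m^{-\alpha}$, $q_0=m^{-\beta}$ and about $m^\gamma$ special vertices, where $0<\alpha<\beta<r-1$. They prove that no polynomial of degree $m^{o(1)}$ weakly separates the distributions when $\gamma<1/2$ and $\alpha>\beta\gamma$. Our parameters satisfy these conditions. This is evidence only, since low-degree lower bounds do not imply hardness in general [16].

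### 2.3 Influence

Let $Z_1,\dots,Z_g$ be independent bits, each equal to 1 with probability $b\le1/2$, and let $f:\{0,1\}^g\to[0,1]$. Call coordinate $s$ *$\eta$-influential* for $f$ if $|\mathbf E[f\mid Z_s=z]-\mathbf Ef|>\eta$ for some $z\in\{0,1\}$. The following is standard.

**Lemma 2** *At most $1/(4b\eta^2)$ coordinates are $\eta$-influential.*

**Proof**: The functions $\mathbf E[f\mid Z_s]-\mathbf Ef$ are the projections of $f-\mathbf Ef$ onto orthogonal subspaces. Their second moments therefore sum to at most $\operatorname{Var}f\le1/4$. Each influential coordinate contributes at least $b\eta^2$. ∎

## 3 An Adversary Built from a Hypergraph

In this section, we turn a hypergraph into a source of examples, and analyze it under each of the two distributions.

### 3.1 Parameters

Fix rationals $\lambda\in(0,1)$ and $\delta\in(0,1/10)$. Choose an integer $L\ge1/\delta$ so large that, with $b=\lambda/L$,
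$$d_0:=d(0\|b)\le\frac{(1+\delta)\lambda}{L},\qquad d_1:=d(1/L\,\|\,b)\le\frac{(1+\delta)\varphi(\lambda)}{L}.\tag{1}$$
This is possible because $Ld_0\to\lambda$ and $Ld_1\to\varphi(\lambda)$ as $L\to\infty$.

Next fix $r$, sufficiently large in terms of $\lambda,\delta,L$. All asymptotics are for $m\to\infty$. Let $T$ be the least integer with $L^T\ge m^{3/4}\ln m$, and set
$$v=\Big\lfloor\frac m{rL^T}\Big\rfloor,\qquad B=T\min\{\lambda,\varphi(\lambda)\},\qquad D=\frac{rB}L,$$
$$g=\lceil e^{(1+4\delta)D}\rceil,\qquad n_0=m^2g+m,\qquad k_0=(L+1)v.$$
Then $v=m^{1/4-o(1)}$, $rv\le m^{1/4}$, and $n_0$ is polynomial in $m$. The ratio $D/\ln m$ grows linearly with $r$, so we may require
$$\delta D\ge10\ln m.\tag{2}$$
It follows that $\ln n_0\le(1+5\delta)D$, and hence
$$rvB=vLD\ge(1-6\delta)\,k_0\ln n_0.\tag{3}$$
Computing real numbers to $m$ bits suffices throughout, and we ignore the resulting negligible errors.

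### 3.2 The adversary

Arrange $rvL^T$ of the vertices, in a fixed way, into $r$ *rows*, each made of $v$ *cells* of $L^T$ vertices. Name the vertices of each cell by the words in $\{1,\dots,L\}^T$. Keep only the edges that have one vertex in each row, and number them $1,\dots,N$ in random order. If $N>m^2$, give up.

Each edge $i$ meets $r$ cells. For each such cell $c$, draw an independent uniform *tag* in $\{1,\dots,L\}$. The *pattern* $u_{i,c}\in\{0,1\}^T$ marks the positions at which this tag occurs in the name of the vertex that $i$ has in $c$. Write $u_i$ for the list of the $r$ patterns of edge $i$.

The examples have $n_0$ variables. Each edge $i$ owns a *group* of $g$ variables. One of them, chosen uniformly and independently, is its *key* $s_i$. Each cell $c$ owns $2^T$ *spare* variables $(c,z)$, for $z\in\{0,1\}^T$. There are $rv2^T\le m$ spare variables in all.

The *charge* of a trial is $\lambda$ if its label is 0, and $\varphi(\lambda)$ if its label is 1. The adversary runs one *phase* for each cell, in a fixed order, and ends a phase as soon as its charge reaches $B$. A phase thus has at most $T$ trials and charge at most $B+O(1)$. A complete run has at most $rvT\le m$ trials and charge at least $rvB$.

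In the phase of cell $c$, the edges meeting $c$ are *active*. Suppose that $j-1$ trials of the phase have been held, and that $j'-1$ of them were positive. To draw a *proposal* $(\mathbf x,y)$, the adversary

- chooses $y\in\{0,1\}$ uniformly,
- sets each variable in the group of each active edge to 1 independently with probability $b$,
- overwrites the key of each active edge $i$ with $y\cdot u_{i,c}(j')$, and
- sets each spare variable $(c,z)$ to $z_j$, and all remaining variables to 0.

The *oblivious* adversary presents its first proposal on each trial. The *forcing* adversary plays against a deterministic algorithm, which it simulates on up to $m$ independent proposals. It presents the first one that the algorithm would misclassify, and gives up if there is none. Against the forcing adversary every trial is a mistake, so the $\lambda$-cost equals the charge.

### 3.3 The planted case

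A set $F$ of edges *covers* a cell $c$ if the bitwise OR of the patterns $u_{i,c}$, over the edges $i\in F$ that meet $c$, is all ones. A *certificate* is a set of at most $vL$ edges that covers all but at most $v$ cells.

**Lemma 3** *If a certificate exists, then every complete run of either adversary is consistent with a disjunction of at most $k_0$ variables. Under the planted distribution, a polynomial-time procedure that is told the special vertices finds a certificate with probability $1-o(1)$.*

**Proof**: Let $F$ be a certificate. Take the keys of its edges. For each uncovered cell $c$, take also a spare variable $(c,z)$ such that $z$ begins with the labels of the phase of $c$. This makes at most $k_0$ variables, and all of them are 0 on every negative trial. On a positive trial of a covered cell, one of the keys is 1. On a positive trial of an uncovered cell, its chosen spare variable is 1. This proves the first claim.

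A given cell lacks a special vertex with probability $(1-m^{-3/4})^{L^T}\le1/m$. So with probability $1-o(1)$ every cell has one. Condition on such a set of special vertices, and call the first special vertex of each cell its *representative*.

A *slot* is a pair consisting of a cell and a tag. Each row has $vL$ slots, and each edge occupies one slot in every row. Greedily choose a maximal set $F$ of edges that consist of representatives and occupy pairwise disjoint slots. Then $|F|\le vL$, and every row has $vL-|F|$ free slots.

Fix a set of slots with at least $v/r$ members in each row. It involves at least $v/(rL)$ cells of each row. Each choice of one such cell per row independently yields, with probability at least $q_1/L^r$, an edge of representatives whose slots all lie in the set. The probability that there is no such edge is at most
$$\exp\!\Big(-q_1\big(v/(rL^2)\big)^r\Big)=\exp\big(-m^{3/8-o(1)}\big).$$
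There are at most $2^{Lm^{1/4}}$ sets of slots. So with probability $1-o(1)$, every set with at least $v/r$ slots per row contains the slots of such an edge. By maximality, $F$ then leaves fewer than $v/r$ free slots per row, and fewer than $v$ cells have a free slot.

If a cell has no free slot, then $L$ edges of $F$ pass through its representative, with all $L$ tags. Each letter of the representative's name equals one of these tags, so the cell is covered. ∎

### 3.4 The null case

The next lemma places no limit on computation.

**Lemma 4** *Let $A$ be any deterministic algorithm, and draw the hypergraph from the null distribution. Each of the following has probability $1-o(1)$, uniformly in $A$.*

*(a) The forcing adversary completes its run.*

*(b) The oblivious adversary completes its run, and on each trial the conditional probability of a mistake, given the numbered edges, tags, keys and earlier trials, is at least $1/2-1/m$.*

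**Proof**: We will show that, with high probability, no key ever has a noticeable influence on the predictions of $A$.

*Independence.* The number $N$ is binomial with mean at most $m^2/r^r$, so $N\le m^2$ with probability $1-o(1)$. Given $N$, the edges are sampled without replacement from the product of the rows. Sampling with replacement changes probabilities by at most $N^2/(vL^T)^r=o(1)$, so assume that this is done. Condition on $N$ and on the cells met by each edge. All pattern bits are now independent, each equal to 1 with probability $1/L$. Write $\omega_i=(s_i,u_i)$ and $\omega=(\omega_1,\dots,\omega_N)$, and let $\omega_{-i}$ be $\omega$ without $\omega_i$.

For now, allow the forcing adversary unlimited proposals, so that it halts only if no proposal would be misclassified.

*Influential keys.* A *history* $h$ is the sequence of labeled examples presented so far in an unfinished run. For $U\subseteq[N]=\{1,\dots,N\}$, consider proposals after $h$ in which only the keys of active edges in $U$ are overwritten. Let $\mu_U(\mathbf x,y\mid h)$ be their distribution, and let $a_U(h)$ be the probability that $A$ misclassifies such a proposal. These depend on $\omega$ only through the $\omega_i$ with $i\in U$. When $U$ is empty, $\mathbf x$ is independent of $y$, so $a_\emptyset(h)=1/2$.

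Put $\eta=m^{-3}$. For an active edge $i\notin U$ and a label $y$, let $f_{U,y}$ be the probability of misclassification under $\mu_U$, given $y$, as a function of the values in group $i$. Overwriting $s_i$ has the same effect as conditioning on its value. So if $s_i$ is $\eta$-influential for neither $f_{U,0}$ nor $f_{U,1}$, then $|a_{U\cup\{i\}}(h)-a_U(h)|\le\eta$.

Let $I_i(h)$ consist of the variables of group $i$ that are $\eta$-influential for one of the four functions $f_{U,y}$ with $U\in\{[i-1],\,[N]\setminus\{i\}\}$. For inactive $i$, let $I_i(h)$ be empty. This set is determined by $h$ and $\omega_{-i}$, and Lemma 2 gives
$$|I_i(h)|\le m^6/b.\tag{4}$$
Say that $h$ *exposes* $i$ if $s_i\in I_i(h)$. If $h$ exposes no edge, then adding the edges one at a time shows that
$$|a_{[N]}(h)-1/2|\le N\eta\le1/m.\tag{5}$$
In that case we also have, for every $i$,
$$0<a_{[N]\setminus\{i\}}(h)\le(1+4\eta)\,a_{[N]}(h).\tag{6}$$

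It suffices to show that, with probability $1-o(1)$, no history of the run exposes an edge. Indeed, (5) then gives (b). It also shows that restoring the limit of $m$ proposals adds at most $m(3/4)^m$ to the probability of failure, which gives (a).

*Typical patterns.* Let $\nu$, $\nu_0$ and $\nu_1$ be the distributions of a bit that is 1 with probability $b$, $0$ and $1/L$, respectively. Put $\psi(z)=\ln(\nu_1(z)/\nu(z))$, which has mean $d_1$ under $\nu_1$. Call $u_i$ *typical* if, for every choice of one prefix from each of its $r$ patterns, the sum of $\psi(z)-d_1$ over the bits $z$ of these prefixes is at most $\delta D$.

Each such sum has at most $rT$ independent terms, and $D$ is proportional to $rT$. By Hoeffding's inequality, $u_i$ is atypical with probability at most $(T+1)^re^{-\kappa rT}$, where $\kappa>0$ depends only on $\lambda,\delta,L$. Since $T\sim3\ln m/(4\ln L)$, taking $r$ large makes this at most $m^{-3}$ for large $m$. So with probability $1-o(1)$ every $u_i$ is typical.

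*Removing one key.* Fix $i$ and $t<m$. Let $\mathcal E_{i,t}$ be the event that $u_i$ is typical, the history of length $t$ exposes $i$, and no shorter history exposes any edge.

Let $P(h\mid\omega)$ be the probability that the run begins with $h$. Let $R(h\mid\omega_{-i})$ be the same probability for an adversary that never overwrites $s_i$. For a variable $s$ of group $i$ and a list of patterns $u$, define
$$\Lambda(h,s,u)=\prod_\tau\frac{\mathbf 1[x_{\tau,s}=\text{the value that $u$ prescribes for the key on trial }\tau]}{\nu(x_{\tau,s})},$$
where $\tau$ ranges over the trials of $h$ on which $i$ is active.

On each trial, $\mu_{[N]}$ equals $\mu_{[N]\setminus\{i\}}$ times the corresponding factor of $\Lambda(h,s_i,u_i)$. For the oblivious adversary, this gives $P=R\Lambda$. The forcing adversary draws from $\mu_U$ restricted to mistakes and divided by $a_U$. By (6), the normalization contributes a factor of at most $(1+4\eta)^m\le2$, as long as no proper prefix of $h$ exposes an edge. For such $h$, and for either adversary,
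$$P(h\mid\omega)\le2\,R(h\mid\omega_{-i})\,\Lambda(h,s_i,u_i).$$
Summing over the histories of length $t$ and averaging over $\omega$, we get
$$\Pr(\mathcal E_{i,t})\le2\,\mathbf E_{\omega_{-i}}\sum_hR(h\mid\omega_{-i})\,\frac1g\sum_{s\in I_i(h)}\mathbf E_u\big[\Lambda(h,s,u)\,\mathbf 1[u\text{ typical}]\big].\tag{7}$$

*Bounding the evidence.* Distinct positive trials read distinct bits of $u$, so
$$W(h,s):=\mathbf E_u\,\Lambda(h,s,u)=\prod_\tau\frac{\nu_{y_\tau}(x_{\tau,s})}{\nu(x_{\tau,s})}.$$
The innermost expectation in (7) is at most $W(h,s)$. Suppose that it is nonzero. Then $s$ is 0 on the negative trials, each of which contributes $d_0$ to $\ln W$. Also, the values of $s$ on the positive trials form prefixes of the patterns of some typical $u$. Edge $i$ is active in only $r$ phases, each of charge at most $B+O(1)$. So (1) gives
$$\ln W(h,s)\le\sum_\tau d_{y_\tau}+\delta D\le\frac{(1+\delta)\,r(B+O(1))}L+\delta D\le(1+3\delta)D.$$
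By (2), it follows that $W(h,s)/g\le m^{-10}$.

Substituting this and (4) into (7), and using $\sum_hR(h\mid\omega_{-i})\le1$, we find that $\Pr(\mathcal E_{i,t})\le2/(bm^4)$. There are at most $m^3$ pairs $(i,t)$, so a union bound finishes the proof. ∎

## 4 Optimality of Maximum Entropy

We can now prove the main theorem.

**Theorem 5** *Suppose that Assumption A holds. Fix $\lambda,\varepsilon\in(0,1)$ and a rational $\theta\in(0,1)$, and let $k=\lfloor n^\theta\rfloor$. For every deterministic polynomial-time algorithm there are infinitely many $n$ for which its $\lambda$-cost on some $k$-realizable sequence is at least $(1-\varepsilon)k\ln(n/k)$.*

**Proof**: By continuity, we may take $\lambda$ to be rational. Suppose that, for all large $n$, algorithm $A$ has $\lambda$-cost below $(1-\varepsilon)k\ln(n/k)$ on every $k$-realizable sequence. Choose $\delta\le\min\{\varepsilon/13,\theta\}$. For every sufficiently large $r$, we will construct a test that distinguishes the two distributions.

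Given a hypergraph on $m$ vertices, put
$$n=\lceil n_0^{1/(1-\theta)}\rceil,\qquad k=\lfloor n^\theta\rfloor,\qquad K=\lfloor k/k_0\rfloor.$$
Then $kn_0\le n$ and $\ln(n/k)\sim\ln n_0$. By (2), we have $k\ge m$, so $K\to\infty$ and $Kk_0\sim k$. Set aside $K$ disjoint blocks of $n_0$ variables. To run the adversary *on a block*, give the value 0 to every variable outside it.

The test builds a sequence $\sigma$ of trials, initially empty, in $K$ stages. Stage $j$ makes up to $mK$ independent attempts.

- An attempt draws a fresh hypergraph from the planted distribution. It runs the forcing adversary on block $j$, against $A$ as it stands after $\sigma$.
- The attempt *succeeds* if the run is completed and the procedure of Lemma 3 finds a certificate. (The test drew this hypergraph, so it knows the special vertices.) The run is then appended to $\sigma$, and the next stage begins.
- If every attempt fails, the test runs the adversary once more in the same way, now using its input hypergraph. It answers "null" if this run is completed and "planted" otherwise, and stops.

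This takes time polynomial in $m$.

Some stage must fail. Otherwise, by Lemma 3, the final $\sigma$ is consistent with a disjunction of at most $Kk_0\le k$ variables. Adding variables from outside the blocks, which are always 0, shows that $\sigma$ is $k$-realizable. By (3), the $\lambda$-cost of $A$ on $\sigma$ is at least
$$K(1-6\delta)k_0\ln n_0\ge(1-\varepsilon)k\ln(n/k)$$
for large $m$, contrary to our supposition.

The input is independent of the stage at which the test stops and of the sequence $\sigma$ at that time. If the input is null, then Lemma 4(a), applied to $A$ after $\sigma$, shows that the answer is correct with probability $1-o(1)$.

Now let the input be planted. The probability of stopping at a stage where an attempt has success probability at least $1/m$ is at most $K(1-1/m)^{mK}\le Ke^{-K}=o(1)$. At any other stage, the run on the input is distributed like the run of one more attempt. If it is completed, then that attempt either succeeds or fails to find a certificate. By Lemma 3, this has probability at most $1/m+o(1)$.

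Both error probabilities tend to 0, which contradicts Assumption A. ∎

By Lemma 1, OME with threshold $\lambda/k$ matches Theorem 5 for each $\lambda$. The ratio $\varphi(\lambda)/\lambda$ takes every positive value, so this covers every fixed pair of positive costs for the two kinds of mistakes. Taking $\lambda=1/e$ gives the following.

**Corollary 6** *Suppose that Assumption A holds, and let $k=\lfloor n^\theta\rfloor$ for a rational $\theta\in(0,1)$. If $c<e$, then no deterministic polynomial-time algorithm learns disjunctions of $k$ variables with at most $ck\ln(n/k)$ mistakes for all large $n$.*

Since $\theta$ may be arbitrarily small, under Assumption A the constant also cannot be lowered in the form $ek\ln n$ stated in Corollary 7 of [15].

## 5 Randomized Algorithms

For randomized algorithms we use the oblivious adversary. The lower bound holds for a sequence that is fixed before the algorithm tosses its coins.

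**Theorem 7** *Suppose that Assumption A holds. Fix $\varepsilon\in(0,1)$ and a rational $\theta\in(0,1)$, and let $k=\lfloor n^\theta\rfloor$. For every randomized polynomial-time algorithm there are infinitely many $n$ for which its expected number of mistakes on some $k$-realizable sequence is at least $(1-\varepsilon)k\log_2(n/k)$.*

**Proof**: Suppose that $A$ violates the claim. Take $\lambda=1/2$, choose the other parameters as in Theorem 5, and let $M=rvB/\ln2$.

First consider any deterministic algorithm facing the oblivious adversary with a null hypergraph. The labels are fair coins, so the mean charge of a trial is $(\lambda+\varphi(\lambda))/2=(\ln2)/2$. Hence, with probability $1-o(1)$, the run lasts at least $\lfloor2(1-\delta)M\rfloor$ trials. Lemma 4(b) and Azuma's inequality show that these trials include at least $(1-3\delta)M$ mistakes with probability $1-o(1)$, uniformly over algorithms.

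For a prefix $\sigma$ and a run $\xi$, let $G(\sigma,\xi)$ be the expected number of mistakes that $A$ makes during $\xi$ when it is given $\sigma$ followed by $\xi$. Fixing the coins of $A$ gives a deterministic algorithm and does not affect the distribution of $\xi$. Average the preceding bound over the coins and apply Markov's inequality. With probability $1-o(1)$ over a null run $\xi$, at least a $1-\delta$ fraction of the coin sequences lead to $(1-3\delta)M$ or more mistakes. For such $\xi$,
$$G(\sigma,\xi)\ge(1-4\delta)M.\tag{8}$$

By repeated simulation, we can estimate $G(\sigma,\xi)$ to within $\delta M$ in polynomial time, with failure probability $2^{-m}$. Call a run *good* if it is complete and its estimate is at least $(1-5\delta)M$. Use the test of Theorem 5 with the oblivious adversary, and with "good" in place of "completed." With probability $1-o(1)$, all of its estimates are accurate.

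If the estimates are accurate and all $K$ stages succeed, then $\sigma$ is $k$-realizable. By (3), the expected number of mistakes of $A$ on it is at least
$$K(1-6\delta)M\ge(1-6\delta)^2Kk_0\log_2n_0\ge(1-\varepsilon)k\log_2(n/k)$$
for large $m$, which is impossible. So with probability $1-o(1)$ some stage fails and the test answers.

On null inputs, the answer is correct with probability $1-o(1)$ by (8). On planted inputs, the argument of Theorem 5 applies unchanged. This contradicts Assumption A. ∎

The second part of Lemma 1 shows that Theorem 7 is tight.

## 6 An Unconditional Bound for Weighted Votes

OME and Winnow choose a linear threshold function before seeing each example. For algorithms of this kind, part of the gap from Halving can be proved with no hardness assumption. Let $\rho=0.5671\ldots$ be the solution of $\rho=\ln(1/\rho)$, so that $1/\rho>1.76$.

**Theorem 8** *Any deterministic algorithm whose hypotheses are linear threshold functions of the $n$ variables, whatever its running time, makes at least $(1/\rho-o(1))\,k\ln(n/k)$ mistakes on some $k$-realizable sequence, as $k\to\infty$ and $n/k\to\infty$.*

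**Proof**: Fix an integer $J\ge10$. We maintain disjoint nonempty sets $S_1,\dots,S_k$ of variables, initially of size $\lfloor n/k\rfloor$, such that every choice of one variable from each set gives a disjunction consistent with the past. Call a set *large* if it has at least $J^2$ members.

While there are $\ell\ge J$ large sets, consider two random examples, described by the variables that they turn on.

- For the first, choose one large set $S$ uniformly, and turn on a random subset of size $\rho|S|$.
- For the second, choose $J$ large sets uniformly, and in each chosen set $S$ turn on a random subset of size $\rho|S|/J$.

Sizes are rounded up or down at random so as to preserve their means. In both examples, each variable of a large set is on with probability $\rho/\ell$, and all other variables are off. The two distributions thus have the same mean. So no linear threshold function is 1 throughout the support of the first and 0 throughout the support of the second.

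If the current hypothesis is 0 on some example of the first kind, present that example with label 1, and replace $S$ by the subset turned on. Otherwise, present an example of the second kind on which the hypothesis is 1, with label 0, and delete the variables turned on. In either case the algorithm errs and the invariant is preserved. The sum $\sum_j\ln|S_j|$ falls by at most
$$\rho_J=\max\big\{-\ln(\rho-J^{-2}),\ -J\ln(1-\rho/J-J^{-2})\big\}.$$

When fewer than $J$ large sets remain, the sum has fallen by at least $(k-J)(\ln\lfloor n/k\rfloor-2\ln J)$. The number of mistakes is at least this quantity divided by $\rho_J$, and $\rho_J\to\rho$ as $J\to\infty$. ∎

We do not know the best constant for linear threshold hypotheses with unlimited computation. By Theorem 8 and Lemma 1, it lies between $1/\rho$ and $e$.
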